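# SCREENING BY SAMPLE SIZE IN A SIMPLE MACHINE GAME

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Buyers learn a seller's pricing rule from independent observations of past prices and qualities, and they differ in how many observations they hold. We show that one stationary rule for a public price can give them any nested family of private signals, indexed by sample size, even when the sample sizes are consecutive integers. Cho and Libgober (2020) ask whether learning algorithms restore the rational outcome in the market of Rubinstein (1993). We find that the seller in that market earns as much as if she could observe each buyer's sample size. This holds against Bayesian buyers. It also holds, asymptotically, against every algorithm that keeps up with all polynomial-time tests of prices, although such algorithms learn the rational reply to every fixed rule. Finally, we determine how many prices it takes to separate $n$ observations from $n+\Delta$, for $\Delta\le n$. The number is of order $n+n^2/\Delta^2$ if the extra data only rule states out, and of order $n\exp(\Theta(\sqrt n/\Delta))$ in every other case.

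## 1. INTRODUCTION

A seller who posts one price to everybody cannot choose her customers, as long as they all draw the same inference from it. Rubinstein (1993) showed that she can choose them if some are confined to threshold rules. Cho and Libgober (2020) argue that better statistics removes this power. A buyer who combines threshold rules by boosting can behave as if rational, and the seller then returns to her rational-benchmark strategy. Their broader suggestion is that the seller's incentives can make an otherwise hopeless learning problem tractable.

This paper asks what remains of Rubinstein's screening when nothing is wrong with the buyers' statistics. All buyers use the same algorithm, it is as good as one likes, and all have a great deal of data. Some simply have more observations than others.

An example shows why this matters. Code quality as $\theta\in\{0,1\}$. The seller draws a polynomial $f$ of degree at most $n$ over a large finite field, once and for all. In each period she draws $x$ and writes $(x,f(x)+\theta)$ in the last digits of the price. A past observation of price and quality reveals one value of $f$. A buyer with $n$ observations learns nothing from today's digits, while a buyer with $n+1$ learns today's quality. Neither makes any mistake.

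We establish three results.

- **What the seller can do.** A buyer with more data must be at least as well informed as a buyer with less. This is the only restriction. Every nested family of signals can be assigned to any increasing list of sample sizes (Theorem 6.1).
- **What it is worth.** In Rubinstein's market the seller can serve any chosen set of sample sizes, and her profit has a closed form (Theorem 6.3). A difference of one observation, in either direction, gives her the entire screening rent.
- **What it requires.** Let $r=\sqrt n/\Delta$, where $n$ is the larger sample size and $\Delta$ is the gap. If the additional information only rules states out, the number of prices needed is of order $n(1+r^2)$. Otherwise it is of order $ne^{\Theta(r)}$ (Theorem 6.2). This identifies, up to constants, the price grid at which the rational benchmark breaks down (Theorem 6.5).

The last result shows that the phenomenon does not depend on very long prices. When sample sizes differ by $\sqrt n$ or more, a number of prices proportional to $n$ suffices for any nested information structure.

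Section 2 discusses related work. Sections 3 and 4 set up the model, Section 5 collects benchmarks, and Section 6 states the results. Sections 7 to 9 give the constructions. The longer proofs are in the appendices.

## 2. LITERATURE

The question and the market come from Cho and Libgober (2020), who treat more general games in Cho and Libgober (2021). The closest economic idea is in Piccione and Rubinstein (2003). They use de Bruijn sequences to construct price paths whose temporal pattern only the more capable agents recognize. Our observations are independent given the rule, so there is no temporal pattern, and buyers may be fully Bayesian. We also characterize all attainable information structures and the number of prices they require.

Several papers find that the rational benchmark is a good guide to play against a learner. Deng, Schneider, and Sivan (2019) and Lin and Chen (2024) show this for learners with no swap regret. Sood and Best (2025) show it for a receiver who, like ours, sees a sample of states and messages. Muthukumar and Sahai (2019) and Probine, Karabag, and Topcu (2025) study how finite samples affect the value of commitment. These papers have a single learner, and their asymptotic guarantees concern a fixed finite set of actions or messages. We show what changes when learners have unequal samples and the message set can grow with them.

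Lehrer and Sorin (1997) and Kuwahara, Mikami, and Yamamoto (2026) reproduce private communication by public announcements. They use as keys private inputs or types that the designer observes. Our seller observes nothing about an individual buyer.

We borrow several tools. Section 7 uses a two-variable form of the secret sharing scheme of Shamir (1979). Section 8 adapts wiretap coding (Wyner (1975)), which Decatur, Goldreich, and Ron (1999) used to control what a learner can extract from a given number of examples. The lower bound $n^2/\Delta^2$ is an application of sample amplification, due to Axelrod, Garg, Sharan, and Valiant (2020) and Axelrod, Garg, Han, Sharan, and Valiant (2022). Feldman, Kale, Majid, and Talwar (2026) use priors built from codes to prove lower bounds for probability estimation. The two fluctuations that govern our construction, in the number of distinct draws and in a log likelihood ratio, appear there too. To our knowledge, the implementation theorem, the profit formula, and the polynomial–exponential dichotomy are new.

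## 3. BASELINE MODEL

### 3.1. Strategies and Payoffs

Quality is $\theta\in\{L,H\}$, with prior probabilities $\pi_L,\pi_H>0$. A buyer who purchases at price $p$ receives $v_\theta-p$, and otherwise receives zero. There is a mass $N_i>0$ of buyers of type $i\in\{1,2\}$, with $N_1+N_2=1$. Serving a buyer is free in state $L$ and costs $c_i$ in state $H$. We choose units so that $v_H<1$, and assume
$$0<v_L<c_2<v_H<c_1,\qquad N_2(v_H-c_2)<N_1(c_1-v_H).\tag{3.1}$$
The second inequality is the lemons condition.

Prices are rational numbers in $[0,1)$. A *rule* $\sigma$ assigns to each state a finitely supported distribution of prices. A *lottery* $\mu$ is a finitely supported distribution over rules.

### 3.2. Rational Buyers

If buyers know $\sigma$ and respond alike, the seller's equilibrium profit is $\Pi_*=\pi_Lv_L$ (Rubinstein (1993)). If she could also sell the high quality good to type 2 alone, she would earn
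$$\Pi^*=\Pi_*+\pi_HN_2(v_H-c_2).$$

## 4. MACHINE GAMES WITH UNEQUAL DATA

### 4.1. Data

An *observation* is an independent draw of quality and price under $\sigma$. A *profile* $w$ specifies the mass $w_i(t)$ of type $i$ buyers who hold $t$ observations, with $\sum_{t\ge0}w_i(t)=N_i$. Write
$$w(t)=w_1(t)+w_2(t),\qquad g(t)=(v_H-c_2)w_2(t)-(c_1-v_H)w_1(t).$$
Thus $g(t)$ is the gain from selling the high quality good to all buyers with $t$ observations. Define
$$V(w)=\Pi_*+\pi_H\sum_{t\ge0}\max\{g(t),0\}.\tag{4.1}$$
This is the whole surplus available to a seller who can condition trade on sample size, but not on type.

### 4.2. Algorithms

An *algorithm* $\tau$ maps a list of observations and the current price to a probability of purchase. All buyers use the same algorithm, and the cost type is not an input. Let $U_t(\tau,\sigma)$ be the expected surplus of a buyer with $t$ observations, and let $\Pi(\tau,\sigma;w)$ be expected profit. For a lottery we take expectations over $\sigma$.

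We use two notions of a good algorithm. The first involves no knowledge of the seller. A *price test* is a deterministic polynomial-time program that reads the current price and the sorted list of past prices, and says whether to buy. Threshold rules with rational thresholds are examples.

**Definition 4.1.** *An algorithm $\tau$ is competent if, for every price test $b$,*
$$e_b(t):=\sup_\sigma\max\{U_t(b,\sigma)-U_t(\tau,\sigma),0\}\to0\quad\text{as }t\to\infty.$$

**Definition 4.2.** *An algorithm $\tau$ is an $\varepsilon$-best response to $\mu$ if $U_t(\tau,\mu)\ge\sup_{\tau'}U_t(\tau',\mu)-\varepsilon$ whenever $w(t)>0$.*

### 4.3. Timing

With competent algorithms we follow the timing of Cho and Libgober (2020): the algorithm is fixed first, and the seller then chooses a rule. With best responses, the seller commits to a lottery and buyers respond to it without seeing which rule was drawn. In both cases a single rule generates all the data and the current price. Profit is additive across buyers, so overlap between their data sets is irrelevant.

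### 4.4. Nested information

The following definitions apply to any finite state space $\Theta$ and prior $\pi$. We write $\|\cdot\|$ for the $\ell^1$ norm.

**Definition 4.3.** *A ladder is a joint law of finitely valued variables $(\theta,s_0,\dots,s_k)$ with $\theta\sim\pi$. Its beliefs are $Y_j=\mathbf P(\theta\in\cdot\mid s_0,\dots,s_j)$. A ladder with $k=1$ is eliminative if, almost surely, $Y_1$ equals $Y_0$ conditioned on the support of $Y_1$.*

Revealing the state is eliminative. A binary signal that is correct with probability $2/3$ is not, and neither is the prosecutor's optimal signal in Kamenica and Gentzkow (2011).

In this generality a rule maps states to distributions on a finite set of messages. Each message has a *face value* $s_0$. In the market, the face value will be the price up to negligible digits. Draw a rule from a lottery, and then draw independent state–message pairs $(\theta_i,m_i)_{i\ge0}$ from that rule. Period $0$ is the current one. Let
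$$X_t=\mathbf P\big(\theta_0\in\cdot\mid m_0,(\theta_i,m_i)_{1\le i\le t}\big),\qquad X_\infty=\mathbf P(\theta_0\in\cdot\mid m_0,\sigma).$$

**Definition 4.4.** *A lottery $\varepsilon$-implements a ladder at sample sizes $n_0<\dots<n_k$ if the variables above can be coupled with signals $s_1,\dots,s_k$ so that, with $s_0$ the face value of $m_0$, the vector $(\theta_0,s_0,\dots,s_k)$ has the law of the ladder and*
$$\mathbf E\|X_{n_j}-Y_j\|\le\varepsilon\quad(0\le j\le k),\qquad\mathbf E\|X_\infty-Y_k\|\le\varepsilon.$$

The last inequality says that the best informed buyers are as-if rational. Being told the rule would teach them almost nothing about the current state.

### 4.5. Discussion of the model

Cho and Libgober let type 2 know the rule and let type 1 see every price in its support in each period. Here both types learn, and an observation contains one price. Their algorithm also pools nearby prices, which a competent algorithm cannot always afford to do. Our results therefore concern their question, and not the particular algorithm they analyze.

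## 5. PRELIMINARY BENCHMARKS

### 5.1. A ceiling on profit

**Lemma 5.1.** *Let $a_t(\theta)$ be the probability that a buyer with $t$ observations purchases in state $\theta$. Then*
$$\Pi=\sum_t\big[\pi_Lv_Lw(t)a_t(L)+\pi_Hg(t)a_t(H)-w(t)U_t\big]\le V(w)-\sum_tw(t)U_t.\tag{5.1}$$
*If $a_t(\cdot)$ does not depend on $t$ and every $U_t\ge0$, then $\Pi\le\Pi_*$.*

*Proof.* Profit is total surplus less buyers' surplus, which is the equality. The inequality follows from $0\le a_t\le1$. The last claim uses $\sum_tg(t)<0$, which is (3.1). □

### 5.2. Competent algorithms are as-if rational

**Proposition 5.2.** *There is a competent algorithm that uses only prices and realized surpluses. For every competent algorithm and every fixed $\sigma$, the probability of a strictly suboptimal decision tends to zero as $t\to\infty$.*

*Proof.* See Appendix A. □

The algorithm is an exponentially weighted ensemble of price tests, and it uses no parameter of the market. By Markov's inequality, the second claim gives PAC learning of the rational label, up to indifference.

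### 5.3. Few messages

If there are few messages, either a small sample is already enough, or it can imitate a larger one.

**Lemma 5.3.** *Suppose there are $G$ messages. Let $d=|\Theta|G$, $n_0\ge2$ and $\Delta\ge1$.*

*(i) Under every lottery, $\mathbf E\|X_\infty-X_{n_0}\|\le4\sqrt{d/n_0}$.*

*(ii) There is a randomized map from $n_0$ observations to $n_0+\Delta$ observations whose output, under every rule, is within total variation distance $2\Delta\sqrt d/n_0$ of a true sample.*

*Proof.* See Appendix B. Part (i) is standard, and part (ii) is the sample amplification bound of Axelrod et al. (2020, 2022). □

## 6. STATEMENT OF THE MAIN RESULTS

Under any lottery, $(X_t)$ is the sequence of beliefs generated by increasing information. The first theorem is the converse.

**Theorem 6.1.** *Fix a ladder, thresholds $1\le n_1<\dots<n_k$, and $\varepsilon>0$. Let $j(t)$ be the number of thresholds that are at most $t$. There is a lottery, coupled with the ladder, such that $X_\infty=Y_k$ and*
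$$\mathbf P\big(X_t\ne Y_{j(t)}\big)\le\varepsilon\qquad\text{for every }t\ge0.$$
*Under every rule in the lottery, a buyer with $t$ observations can recover $s_0,\dots,s_{j(t)}$ with probability at least $1-\varepsilon$, in polynomial time and from the messages alone.*

For sample sizes $n_0<\dots<n_k$ with $k\ge1$, put
$$n=n_k,\qquad\Delta=\min_j(n_j-n_{j-1}),\qquad r=\sqrt n/\Delta.$$
Let $G_\varepsilon$ be the least number of messages with which a given ladder can be $\varepsilon$-implemented at these sizes.

**Theorem 6.2.** *The constants $c,C>0$ below depend only on the ladder and $\varepsilon$.*

*(a) For every ladder and every $\varepsilon>0$, $G_\varepsilon\le Cne^{Cr}$.*

*(b) Let $k=1$ and $\mathbf P(Y_1\ne Y_0)>0$. For every sufficiently small $\varepsilon>0$ and all $2\le n_0<n_1\le2n_0$,*
$$\begin{aligned}cn(1+r^2)&\le G_\varepsilon\le Cn(1+r^2)&&\text{if the ladder is eliminative,}\\ cne^{cr}&\le G_\varepsilon\le Cne^{Cr}&&\text{otherwise.}\end{aligned}$$

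So a single extra observation can reveal the state using order $n^2$ messages. Making it deliver a noisy signal of the state takes $e^{\Theta(\sqrt n)}$ messages.

We now return to the market. Call a sequence of profiles $(w^\nu)$ *regular* if two conditions hold. First, $w^\nu(t)\to0$ for each $t$, so that samples become large. Second, for some $k$ independent of $\nu$, the nonnegative integers can be split into at most $k+1$ intervals, on each of which $g^\nu\ge0$ throughout or $g^\nu\le0$ throughout. The intervals may depend on $\nu$. The second condition holds whenever the number of distinct sample sizes is bounded.

**Theorem 6.3.** *(a) For every profile $w$ and $\eta>0$, there are a lottery $\mu$ and $\varepsilon>0$ such that every $\varepsilon$-best response to $\mu$ gives the seller at least $V(w)-\eta$. No lottery gives her more than $V(w)+\varepsilon$ against an $\varepsilon$-best response.*

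*(b) For every competent algorithm $\tau$ and every regular sequence of profiles,*
$$\sup_\sigma\Pi(\tau,\sigma;w^\nu)-V(w^\nu)\to0.$$

By (4.1), $V(w)=\Pi_*$ if and only if
$$(v_H-c_2)w_2(t)\le(c_1-v_H)w_1(t)\quad\text{for every }t.$$
The rational benchmark thus survives exactly when the lemons condition holds at each sample size separately. At the other extreme, $V(w)=\Pi^*$ whenever the two types never share a sample size, even if type 2 has less data.

The theorem also covers the discounted game. Suppose the seller uses one rule in periods $0,1,\dots$ and maximizes average profit with discount factor $\delta$. A type $i$ buyer records each past period independently with probability $\rho_i\in(0,1]$. Let $\Lambda=N_1(c_1-v_H)/[N_2(v_H-c_2)]>1$.

**Corollary 6.4.** *Against any competent algorithm, the seller's value converges as $\delta\to1$ to*
$$\Pi_*+(\Pi^*-\Pi_*)\int_0^\infty\max\Big\{\frac{e^{-u/\rho_2}}{\rho_2}-\Lambda\frac{e^{-u/\rho_1}}{\rho_1},\,0\Big\}\,du.$$
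*This equals $\Pi_*$ if and only if $1\le\rho_1/\rho_2\le\Lambda$.*

Finally, restrict prices to the grid $\{0,1/G,\dots,(G-1)/G\}$. Let $V_\varepsilon(w,G)$ be the supremum over lotteries on this grid of the infimum of profit over $\varepsilon$-best responses. Constants in the next theorem may depend on the market parameters, but not on the sample sizes.

**Theorem 6.5.** *(a) For every $k\ge1$ and $\eta>0$ there are $\varepsilon,C>0$ such that $V_\varepsilon(w,G)\ge V(w)-\eta$ whenever $w$ is supported on $n_0<\dots<n_k$ and $G\ge Cne^{Cr}$.*

*(b) Suppose type 1 has $n_0$ observations and type 2 has $n_1$, where $2\le n_0<n_1\le2n_0$. For every $\eta>0$ and every sufficiently small $\varepsilon>0$ there are $c,C>0$ such that*
$$\begin{aligned}G\ge C(n+n^2/\Delta^2)&\implies V_\varepsilon(w,G)\ge\Pi^*-\eta,\\ G\le c(n+n^2/\Delta^2)&\implies V_\varepsilon(w,G)\le\Pi_*+\eta.\end{aligned}$$

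## 7. SECRET SHARING THROUGH PRICES

### 7.1. Description

The example in the introduction does not extend directly to a general signal $s$. If a past message contains $f(x)+s$, the past state reveals only part of $f(x)$. We therefore separate the distribution of the key from its use.

*Initialization.* Take a prime $q$ with $(n_k+1)^2/(q-1)\le\varepsilon$, large enough that each signal set can be identified with a subset of $\mathbb F_q$. For $j=1,\dots,k$, draw independently a uniform polynomial $F_j$ in two variables over $\mathbb F_q$, of degree at most $n_j$ in each variable. These polynomials determine the rule.

*Each period.* Given $\theta$, draw $s_0,\dots,s_k$ from the ladder. Draw $x$ uniformly from $\mathbb F_q\setminus\{0\}$, independently. Send $s_0$, $x$, and, for each $j\ge1$, the pair
$$F_j(x,\cdot),\qquad s_j+F_j(0,x).$$
The first entry is a polynomial in one variable, which we call a share.

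### 7.2. Proof of Theorem 6.1

Given the polynomials, a message is equivalent to $(x,s_0,\dots,s_k)$. Hence $X_\infty=Y_k$.

Fix $t$. With probability at least $1-\varepsilon$, the values $x_0,\dots,x_{\min(t,n_k)}$ are distinct. The $x_i$ are observed, and they are independent of the states, signals and polynomials. Condition on any realization with this distinctness property.

If $j\le j(t)$, the buyer has shares of $F_j$ at $n_j+1$ distinct points, counting the current message. Interpolation gives $F_j$, and so the current signal $s_j$.

If $j>j(t)$, then $0,x_0,\dots,x_t$ are at most $n_j+1$ distinct points. Therefore $F_j(0,\cdot),F_j(x_0,\cdot),\dots,F_j(x_t,\cdot)$ are independent uniform polynomials of degree at most $n_j$. The values $F_j(0,x_0),\dots,F_j(0,x_t)$ are then independent, uniform, and independent of the shares. So the level $j$ entries of all $t+1$ messages are uniform noise, independent of all states, all signals and the other levels.

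The buyer's information thus consists of the current signals $s_0,\dots,s_{j(t)}$ and of variables independent of the current state and signals. Hence $X_t=Y_{j(t)}$. □

## 8. SHORT MESSAGES

### 8.1. Description

The shares in Section 7 are long. To shorten them, we replace polynomials by random codes. A *pad* is a function $f:\{1,\dots,M\}\to\mathbb Z_q$. For each level $j\ge1$ the seller fixes a list of pads, called a codebook. The lottery selects $f_j$ uniformly from that list, independently across levels. In each period she draws the signals and an independent uniform *slot* $x\in\{1,\dots,M\}$, and sends
$$m=(s_0,x,y_1,\dots,y_k),\qquad y_j=s_j+f_j(x).\tag{8.1}$$
Codebook $j$ is large enough that $n_{j-1}$ observations cannot distinguish $f_j$ from a completely random pad. It is small enough that $n_j$ observations identify $f_j$.

### 8.2. Remarks

The $\Delta$ extra observations carry about $\Delta\log q$ units of information, and this must exceed the fluctuation in what the earlier observations reveal. Repeated slots cause a fluctuation of order $(n/\sqrt M)\log q$, which calls for $M\gtrsim n^2/\Delta^2$. Noise in the signals causes a fluctuation of order $\sqrt n$, which calls for $\log q\gtrsim r$. An eliminative ladder can be rewritten so that the second fluctuation disappears. Appendix C proves the upper bounds of Theorem 6.2 along these lines.

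The main difficulty is to show that no other lottery avoids the second fluctuation. For this we consider the log probability that a buyer assigns to the next $\Delta$ observations. If those observations change the odds between two states, Bayes' rule forces this log probability to respond to each of the earlier states. It must then fluctuate on the scale $\sqrt n$. But with $G$ messages, it differs from the true log probability by only $O(\Delta\log(2+G/n))$ in root mean square. Appendix D gives the proof.

## 9. THE SELLER'S STRATEGY

We now construct a ladder under which any chosen set of levels $\mathcal A\subseteq\{0,\dots,k\}$ buys the high quality good. With high probability, the belief crosses the purchase threshold whenever the level enters or leaves $\mathcal A$.

Fix a small $\gamma>0$ and rational prices $p_L\in(v_L-\gamma,v_L)$ and $p_H\in(v_H-\gamma,v_H)$. Let $\omega=(v_H-p_H)/(p_H-v_L)$, which is $O(\gamma)$. Put
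$$P_j^H=\pi_He^{-2\gamma j},\qquad P_j^L=\begin{cases}\omega P_j^He^{-\gamma}&j\in\mathcal A,\\ \omega P_j^He^{\gamma}&j\notin\mathcal A.\end{cases}$$
Both sequences are nonincreasing, and $P_0^L<\pi_L$ for small $\gamma$.

The face value $s_0$ is $p_L$ or $p_H$. After $p_L$, all further signals are blank. After $p_H$, there is a random level $T\in\{1,\dots,k,\infty\}$, and $s_j$ is blank for $j<T$ and equals $\theta$ for $j\ge T$. The joint law is specified by
$$\mathbf P(\theta,\ s_0=p_H,\ T>j)=P_j^\theta\qquad(0\le j\le k).$$
In particular, $p_L$ occurs only in state $L$.

Consider a buyer who sees $s_0,\dots,s_j$ and pays the face value. He buys at $p_L$. At $p_H$ with $T\le j$, he buys exactly when $\theta=H$. At $p_H$ with $T>j$, his gain from buying has the sign of $\omega P_j^H-P_j^L$, so he buys exactly when $j\in\mathcal A$. Call this decision $d_j$, and let $u_j$ be its expected surplus. All these preferences are strict. Let $\lambda>0$ be the smallest absolute value of the conditional expected gain from buying. It depends only on $\gamma$, $k$, $\mathcal A$ and the market parameters.

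**Lemma 9.1.** *Assign a level $j(t)$ to each $t$ with $w(t)>0$. Suppose a lottery $\mu$ is coupled with this ladder so that $\mathbf E\|X_t-Y_{j(t)}\|\le\xi$ for these $t$. Suppose distinct messages are posted as distinct prices within $\xi$ of their face values. If $U_t(\tau,\mu)\ge u_{j(t)}-e_t$, then*
$$\Pi(\tau,\mu;w)\ge\Pi_*+\pi_H\sum_{t:\,j(t)\in\mathcal A}g(t)-C_0(k+1)\gamma-\xi-\frac{1+c_1}{\lambda}\Big(2\xi+\sum_tw(t)e_t\Big),$$
*where $C_0$ depends only on the market parameters. Every $\varepsilon$-best response satisfies the hypothesis with $e_t=2\xi+\varepsilon$.*

*Proof.* Suppose first that buyers follow $d_{j(t)}$ and pay face values. They buy in state $L$ with probability $1-O(\gamma)$. In state $H$ they buy with probability one if $j(t)\in\mathcal A$, and with probability at most $2k\gamma$ otherwise. Their surplus is at most $\gamma$. The accounting in (5.1) gives the first three terms of the bound.

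Now let $a\in\{0,1\}$ be the decision of $\tau$, let $j=j(t)$, and let $v=(v_L,v_H)$. Since $a$ depends only on the buyer's information and his own randomization,
$$U_t=\mathbf E[a(X_t\cdot v-p)]\le\mathbf E[a(Y_j\cdot v-s_0)]+2\xi\le u_j-\lambda\mathbf P(a\ne d_j)+2\xi.$$
Thus $\mathbf P(a\ne d_j)\le(2\xi+e_t)/\lambda$. Expected profit from this buyer differs from that in the first paragraph by at most $\xi+(1+c_1)\mathbf P(a\ne d_j)$. This proves the bound.

An exact best response earns $\mathbf E\max\{X_t\cdot v-p,0\}\ge u_j-2\xi$, which gives the last claim. □

Appendix E combines this lemma with Theorems 6.1 and 6.2 to prove the market results.

## 10. CONCLUSION

Learning the rational reply to every fixed rule does not ensure the rational outcome. The seller chooses the rule, and with it the sample size at which each piece of information becomes available. Once buyers use their data well, she can sort them by how much they have. The benchmark can be restored by making buyers use equal amounts of data (Lemma 5.1) or, in the setting of Theorem 6.5(b), by limiting the precision of prices.

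Three questions remain open. Our classification in Theorem 6.2(b) covers two sample sizes. Its exponential lower bound uses the requirement that the better informed buyer be as-if rational, and we do not know whether this requirement can be dropped. Finally, the short codes of Section 8 come with no efficient decoder, so Theorem 6.3(b) relies on the longer prices of Section 7.

## APPENDIX A. PROOF OF PROPOSITION 5.2

Enumerate the price tests as $b^1,b^2,\dots$, using programs with polynomial clocks. Suppose the buyer has $t\ge1$ observations and faces the price $p_0$. For $1\le l\le t$ and $0\le i\le t$, let $a_i^l$ be the decision of $b^l$ when $p_i$ is treated as current and the other $t$ prices as past. Put $z_i^l=a_i^l(v_{\theta_i}-p_i)\in[-1,1]$.

The algorithm selects $l$ with probability proportional to $\exp(t^{-1/2}\sum_{i=1}^tz_i^l)$ and takes the decision $a_0^l$.

Let $Z^l=\sum_{i=0}^tz_i^l$. Let $\beta$ and $\beta^{(i)}$ be the probability vectors proportional to $\exp(Z^l/\sqrt t)$ and $\exp((Z^l-z_i^l)/\sqrt t)$. Their coordinates differ by a factor of at most $e^{2/\sqrt t}$, so $\|\beta^{(i)}-\beta\|\le e^{2/\sqrt t}-1$. The algorithm uses $\beta^{(0)}$. Since the periods are exchangeable,
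$$U_t(\tau,\sigma)=\frac1{t+1}\mathbf E\sum_{i,l}\beta_l^{(i)}z_i^l\ge\frac1{t+1}\mathbf E\sum_l\beta_lZ^l-\big(e^{2/\sqrt t}-1\big).$$
The vector $\beta$ maximizes $\sum_l\beta_lZ^l$ plus $\sqrt t$ times entropy. Hence $\sum_l\beta_lZ^l\ge\max_lZ^l-\sqrt t\log t$. Also $\mathbf EZ^l=(t+1)U_t(b^l,\sigma)$. It follows that $e_{b^l}(t)=O(\log t/\sqrt t)$ for each $l$.

For the second claim, fix $\sigma$. A table of rational decisions on its finite support is a price test. So the surplus of a competent algorithm converges to the rational surplus. Since the support is finite, the conditional expected cost of a strictly suboptimal decision is bounded away from zero. The probability of such a decision must therefore vanish. □

## APPENDIX B. PROOF OF LEMMA 5.3

For two laws $P,Q$ of a finitely valued pair $(\theta,Z)$,
$$\mathbf E_P\|P(\cdot\mid Z)-Q(\cdot\mid Z)\|\le2\|P-Q\|,\tag{B.1}$$
whatever conditional law is assigned to $Q$-null values. To see this, sum the inequality
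$$P(z)|P(\theta|z)-Q(\theta|z)|\le|P(\theta,z)-Q(\theta,z)|+Q(\theta|z)|Q(z)-P(z)|.$$

Here and in Appendix D, we identify a rule $\sigma$ with the law of one observation, which has $d$ possible values.

(i) Let $\hat\sigma$ be the empirical law of the $n_0$ observations. Then $\mathbf E\|\hat\sigma-\sigma\|\le\sqrt{d/n_0}$. Let $\hat X$ be the conditional law of the state given $m_0$ under $\hat\sigma$. By (B.1), $\mathbf E\|X_\infty-\hat X\|\le2\sqrt{d/n_0}$. The belief $X_{n_0}$ is the conditional expectation of $X_\infty$ given information that determines $\hat X$. Hence $\mathbf E\|X_{n_0}-\hat X\|$ obeys the same bound, and (i) follows.

(ii) Output the first $h=\lfloor n_0/2\rfloor$ observations unchanged, and now let $\hat\sigma$ be their empirical law. Then $\mathbf E\chi^2(\hat\sigma\|\sigma)\le d/h$. From the remaining observations form $\Delta$ groups of size $u=\lfloor(n_0-h)/\Delta\rfloor$, which may be zero. Into each group insert an independent draw from $\hat\sigma$ at a uniform position. Output these groups and any leftover observations.

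Given $\hat\sigma$, an enlarged group has likelihood ratio $(u+1)^{-1}\sum_i\hat\sigma(z_i)/\sigma(z_i)$ against a true sample. Its $\chi^2$ divergence is therefore $\chi^2(\hat\sigma\|\sigma)/(u+1)$, and this bounds its relative entropy. By the chain rule, the relative entropy of the whole output is at most
$$\frac{\Delta d}{h(u+1)}\le\frac{\Delta^2d}{h(n_0-h)}\le\frac{9\Delta^2d}{2n_0^2}.$$
Pinsker's inequality completes the proof. □

## APPENDIX C. PROOF OF THEOREM 6.2: UPPER BOUNDS

We use the standard random coding bounds of Shannon (1957), Han and Verdú (1993), and Hayashi (2006).

**Lemma C.1.** *Let $(f,B)$ be a finitely valued pair, and let $\iota(f;B)=\log[\mathbf P(B\mid f)/\mathbf P(B)]$. Draw a codebook of $L$ independent copies of $f$, select one uniformly, and generate $B$ from it. Let $z$ be real.*

*(i) The law of the codebook and $B$ is within total variation distance $\mathbf P(\iota>\log L-z)+e^{-z/2}$ of the product of its marginals.*

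*(ii) The selected word can be recovered from the codebook and $B$ with error probability at most $\mathbf P(\iota<\log L+z)+e^{-z}$.*

*Proof.* (i) The likelihood ratio against the product law is $L^{-1}\sum_le^{\iota(f^l;B)}$. Under the product law its conditional mean given $B$ is one. The part of this average with $\iota>\log L-z$ has mean $\mathbf P(\iota>\log L-z)$, and contributes at most that amount to the distance. The remaining part has conditional variance at most $e^{-z}$.

(ii) Return any word with $\iota(f^l;B)\ge\log L+z$. An unselected word is independent of $B$, so by Markov's inequality it passes this test with probability at most $e^{-z}/L$. □

Call a ladder *flat* if, for each $j\ge1$, all positive values of $\mathbf P(s_j\mid\theta,s_0,\dots,s_{j-1})$ equal a single number $\beta_j$. Let $a$ be the smallest positive probability in the joint law of the ladder, and let $A=\max\{1,\log(1/a)\}$. For a large constant $K\ge8A$, use the messages (8.1) with
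$$M=\lceil K^2n(1+r^2)\rceil,\qquad q=\begin{cases}\lceil e^K\rceil&\text{if the ladder is flat,}\\ \lceil e^{K(1+r)}\rceil&\text{otherwise.}\end{cases}$$
For large $K$ the signal sets embed in $\mathbb Z_q$. The number of messages is a constant times $Mq^k$. This is at most $Cne^{Cr}$, and at most $Cn(1+r^2)$ in the flat case. We show that suitable codebooks $\varepsilon$-implement the ladder once $K$ is large, uniformly in the sample sizes.

**Step 1: Information about one pad.** Fix $j\ge1$. In Steps 1 and 2, let $f_j,\dots,f_k$ be independent and uniform over all pads. Index periods by $i$, and define the *record*
$$R_i=(\theta_i,s_{i0},\dots,s_{i,j-1},x_i,y_{ij},\dots,y_{ik}).$$
Let $I_t=\iota(f_j;R_1,\dots,R_t)$. The posterior of $f_j$ factorizes over slots, so
$$I_t=D_t\log q-J_t.$$
Here $D_t$ is the number of occupied slots, and $J_t$ is the sum over those slots of minus the log posterior probability of the true value $f_j(x)$.

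Write $\mathbf s_i=(s_{ij},\dots,s_{ik})$, and let $Q_i$ be its conditional law given $(\theta_i,s_{i0},\dots,s_{i,j-1})$. The posterior probability just mentioned is
$$\frac{\sum_{u:\,u_j=0}\prod_{i:\,x_i=x}Q_i(\mathbf s_i+u)}{\sum_u\prod_{i:\,x_i=x}Q_i(\mathbf s_i+u)},\qquad u=(u_j,\dots,u_k)\in\mathbb Z_q^{k-j+1}.$$
This does not depend on the pads. If the slot contains $b$ periods, the numerator is at least $a^b$ and the denominator is at most one. The slot's contribution to $J_t$ therefore lies in $[0,Ab]$. If $b=1$, it equals $-\log\mathbf P(s_{ij}\mid\theta_i,s_{i0},\dots,s_{i,j-1})$.

**Step 2: Concentration.** We use the Efron–Stein inequality in the following form (Boucheron, Lugosi, and Massart (2013), Theorem 3.1). If $Z$ is a function of independent variables and $Z_i$ is any function of all but the $i$th, then $\operatorname{Var}Z\le\sum_i\mathbf E(Z-Z_i)^2$.

Let $t\le n$, and let $b_i$ be the number of other periods among $1,\dots,t$ in the slot of period $i$. Then $\mathbf Eb_i\le t/M\le1/2$ and $\mathbf Eb_i^2\le2t/M$. Deleting period $i$ lowers $D_t$ by one if $b_i=0$, and leaves it unchanged otherwise. It changes $J_t$ by at most $A(b_i+1)$. Hence
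$$\operatorname{Var}D_t\le t^2/M,\qquad\operatorname{Var}J_t\le5A^2t,\qquad\mathbf E(I_t-I_{t-1})\ge\tfrac12\log q-2A\ge\tfrac14\log q.$$
For a flat ladder, the decrease in $J_t$ is exactly $\log(1/\beta_j)$ when $b_i=0$, and differs from that number by at most $3Ab_i$ otherwise. In that case $\operatorname{Var}J_t\le18A^2t^2/M$.

We have $n/\sqrt M\le\Delta/K$. If the ladder is not flat, we also have $\sqrt n\le\Delta(\log q)/K$. In either case the standard deviation of $I_t$ is at most $6A\Delta(\log q)/K$.

Put $z=\Delta(\log q)/16\ge K/16$, and let $\ell_j\ge0$ be the midpoint of $\mathbf EI_{n_{j-1}}$ and $\mathbf EI_{n_j}$. These means differ by at least $4z$. Chebyshev's inequality gives
$$\mathbf P(I_{n_{j-1}}>\ell_j-z)\le(96A/K)^2,\qquad\mathbf P(I_{n_j}<\ell_j+z)\le(96A/K)^2.\tag{C.1}$$

The current slot $x_0$ differs from $x_1,\dots,x_n$ except with probability $K^{-2}$. When it is new, adding $R_0$ raises $\iota$ by at most $\log q$. Adding $R_0$ with $\theta_0$ removed raises $\iota$ by
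$$\log q+\log\mathbf P(s_{0j}\mid s_{00},\dots,s_{0,j-1})\ge\log q-A.$$

**Step 3: Codebooks.** Let codebook $j$ consist of $L_j=\lceil qe^{\ell_j}\rceil\le2qe^{\ell_j}$ independent uniform pads. Suppose $f_j$ is selected from it while the higher pads remain uniform. Apply Lemma C.1(i) with $z$, and Lemma C.1(ii) with $z-A-\log2$. By (C.1) and the preceding paragraph, there is a number $\zeta$, depending only on $A$ and $K$ and tending to zero as $K\to\infty$, with these two properties.

- *Secrecy.* The law of codebook $j$ and $R_0,\dots,R_{n_{j-1}}$ is within total variation distance $\zeta$ of their law when $f_j$ is uniform and independent of the codebook.
- *Decoding.* Codebook $j$ and $R_0,\dots,R_{n_j}$, with $\theta_0$ removed, identify $f_j$ with error probability at most $\zeta$.

**Step 4: All levels together.** Draw the codebooks independently, and for now let buyers observe them. Let $\mathbf P_j$ be the law under which $f_1,\dots,f_j$ are selected from their codebooks, while the higher pads are uniform and independent of the codebooks. The actual law is $\mathbf P_k$. Let
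$$\mathcal T_j=\big(\text{all codebooks},\ f_1,\dots,f_j,\ (\theta_i,m_i)_{0\le i\le n_j}\big).$$

The tuple $\mathcal T_{j-1}$ is a function of the variables in the secrecy statement for level $j$, the other codebooks, and $f_1,\dots,f_{j-1}$. These additional variables are independent of the former ones and have the same law under $\mathbf P_j$ and $\mathbf P_{j-1}$. So the two laws of $\mathcal T_{j-1}$ are within $\zeta$. Each $\mathcal T_j$ is a function of every later one. By the triangle inequality,
$$\text{the laws of }\mathcal T_j\text{ under }\mathbf P_k\text{ and }\mathbf P_j\text{ are within total variation distance }k\zeta.\tag{C.2}$$

Consider the event that the level $j$ decoder fails when supplied with the true lower pads. It is determined by $\mathcal T_j$, so its $\mathbf P_k$-probability is at most $(k+1)\zeta$. A buyer with $n_j$ observations can run the decoders for levels $1,\dots,j$ in order. He obtains a belief $\hat Y_j$ with $\mathbf E_k\|\hat Y_j-Y_j\|\le2k(k+1)\zeta$.

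Under $\mathbf P_j$, if $x_0\notin\{x_1,\dots,x_{n_j}\}$, the current entries above level $j$ are independent uniform noise. On this event the conditional law of $\theta_0$ given the rest of $\mathcal T_j$ is $Y_j$. Let $X'$ be the same conditional law under $\mathbf P_k$. By (B.1) and (C.2),
$$\mathbf E_k\|X'-Y_j\|\le4k\zeta+2K^{-2}.$$
The belief $X_{n_j}$ is the conditional expectation of $X'$ given the buyer's information, and that information determines $\hat Y_j$. So $\mathbf E_k\|X_{n_j}-\hat Y_j\|\le\mathbf E_k\|X'-\hat Y_j\|$, and
$$\mathbf E_k\|X_{n_j}-Y_j\|\le4k\zeta+2K^{-2}+4k(k+1)\zeta.$$

Choose $K$ so that the sum of these errors over $j=0,\dots,k$ is at most $\varepsilon$. Some realization of the codebooks does at least as well as the average. Fix it. Since $X_\infty=Y_k$ for every choice of pads, the resulting lottery $\varepsilon$-implements the ladder. This proves (a), and the bound $Cn(1+r^2)$ for flat ladders.

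**Step 5: Eliminative ladders.** Let $k=1$, and let $B$ be the support of $Y_1$. For an eliminative ladder, Bayes' rule gives
$$\mathbf P(B\mid\theta,s_0)=\beta(B\mid s_0)\mathbf 1\{\theta\in B\},\qquad\beta(B\mid s_0)=\frac{\mathbf P(B\mid s_0)}{Y_0(B)}.$$
For each $s_0$, these weights solve $\sum_{B\ni\theta}\beta(B\mid s_0)=1$ for all $\theta$ in the support of $Y_0$. This system has integer coefficients, so it has arbitrarily close nonnegative rational solutions $\beta'$ with the same zero entries.

Let $L$ be a common denominator. Replace the signal by $L\beta'(B\mid s_0)$ labeled copies of each $B$, each sent with probability $1/L$ in every state in $B$. The new ladder is flat. It has the same $Y_0$, and its belief after any copy of $B$ is $Y_0(\cdot\mid B)$.

For $\beta'$ close enough to $\beta$, the two ladders can be coupled with the same $(\theta,s_0)$ so that their sets $B$ differ with probability at most $\varepsilon/4$. An $\varepsilon/2$-implementation of the new ladder is then an $\varepsilon$-implementation of the original. □

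## APPENDIX D. PROOF OF THEOREM 6.2: LOWER BOUNDS

Take an $\varepsilon$-implementation with $G$ messages, and let $d=|\Theta|G$. Recall that $n=n_1=n_0+\Delta\le2n_0$.

**Step 1: The polynomial bound.** By Lemma 5.3(i),
$$\mathbf E\|Y_1-Y_0\|-2\varepsilon\le4\sqrt{d/n_0}.$$
So for small $\varepsilon$ there is $c_0>0$ with $d\ge c_0n_0$.

Next, score a forecast $y$ by $2y(\theta_0)-\|y\|_2^2\in[-1,1]$. The best expected score with $t$ observations is $\mathbf E\|X_t\|_2^2$. A buyer with $n_0$ observations can enlarge his sample by Lemma 5.3(ii) and apply the optimal forecast for $n_1$ observations. Therefore
$$\frac{4\Delta\sqrt d}{n_0}\ge\mathbf E\|X_{n_1}\|_2^2-\mathbf E\|X_{n_0}\|_2^2\ge\mathbf E\|Y_1-Y_0\|_2^2-4\varepsilon.$$
The second inequality uses $\mathbf E[Y_1\mid s_0]=Y_0$. For small $\varepsilon$, the two bounds together give $G\ge cn(1+r^2)$.

**Step 2: A change in odds.** Suppose now that the ladder is not eliminative. Then there are states $h,l$ such that, with positive probability, both lie in the support of $Y_1$ and their odds under $Y_1$ and $Y_0$ differ. For a belief $y$, write $\ell(y)=\log[y(h)/y(l)]$. Define
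$$\phi=X_\infty(h)Y_0(l)-X_\infty(l)Y_0(h),\qquad b=X_\infty(h)X_\infty(l),$$
$$\kappa=\mathbf E\big[\phi\,b\,\big(\ell(X_{n_1})-\ell(X_{n_0})\big)\big].$$
The integrand is taken to be zero when $b=0$. When $b>0$ the logarithms are almost surely finite, because the realized rule has positive posterior probability. Note that $\phi\in[-1,1]$ is a function of $(\sigma,m_0)$.

Since $X_t$ is a conditional expectation of $X_\infty$,
$$\mathbf E[b\,\ell(X_t)^2]\le\sum_{\theta\in\{h,l\}}\mathbf E[X_\infty(\theta)\log^2X_t(\theta)]=\sum_{\theta\in\{h,l\}}\mathbf E[X_t(\theta)\log^2X_t(\theta)]\le2.\tag{D.1}$$

Let $\mathcal E=\{Y_1(h)Y_1(l)>0\}$, and let
$$\kappa_0=\mathbf E\Big[\mathbf 1_{\mathcal E}\big(Y_1(h)Y_0(l)-Y_1(l)Y_0(h)\big)Y_1(h)Y_1(l)\big(\ell(Y_1)-\ell(Y_0)\big)\Big].$$
The two differences in this expression have the same sign, so $\kappa_0>0$.

We claim that $\kappa\to\kappa_0$ along any sequence of implementations with $\varepsilon\to0$, whatever their sample sizes. On $\mathcal E$, the beliefs $Y_0,Y_1$ take finitely many values, all positive at $h$ and $l$. So on $\mathcal E$ the difference between the two integrands tends to zero in probability. By (D.1) it is bounded in $L^2$, so its expectation tends to zero. Off $\mathcal E$, we have $b\le\|X_\infty-Y_1\|$. By Cauchy–Schwarz and (D.1), that event contributes at most $2\sqrt{2\varepsilon}$ in absolute value. This proves the claim.

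Consequently, for all sufficiently small $\varepsilon$, every $\varepsilon$-implementation has $\kappa\ge\kappa_0/2$.

**Step 3: The forecast of future data must fluctuate.** Draw $\sigma$ from the lottery. Draw from it a sample $D$ of $n_0+1$ observations and a further sample $W$ of $\Delta$ observations. Put
$$F=\log\mathbf P(W\mid D)-\log\sigma^{\otimes\Delta}(W),$$
where $\mathbf P(W\mid D)$ is the predictive probability under the lottery.

For an observation $i$ in $D$, treat $m_i$ as the current message. Let $X^i_{n_0}$, $X^i_{n_1}$ and $X^i_\infty$ be the beliefs about $\theta_i$ given $(D_{-i},m_i)$, $(D_{-i},W,m_i)$ and $(\sigma,m_i)$, respectively. Define $\phi_i$ and $b_i$ as in Step 2. By Bayes' rule,
$$\mathbf P(W\mid D)=\mathbf P(W\mid D_{-i},m_i)\frac{X^i_{n_1}(\theta_i)}{X^i_{n_0}(\theta_i)}.$$
So if $b_i>0$, changing $\theta_i$ from $l$ to $h$ changes $F$ by exactly $\ell(X^i_{n_1})-\ell(X^i_{n_0})$.

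Let
$$\psi_i=\phi_i\big(X^i_\infty(l)\mathbf 1\{\theta_i=h\}-X^i_\infty(h)\mathbf 1\{\theta_i=l\}\big).$$
Given $(\sigma,D_{-i},m_i,W)$, the state $\theta_i$ has law $X^i_\infty$. Averaging over it first gives
$$\mathbf E[\psi_iF]=\mathbf E\big[\phi_ib_i\big(\ell(X^i_{n_1})-\ell(X^i_{n_0})\big)\big]=\kappa.$$
Given $\sigma$, the $\psi_i$ are independent, have mean zero, and lie in $[-1,1]$. Summing over $i$ and applying Cauchy–Schwarz yields
$$\kappa\sqrt{n_0+1}\le\|F\|_{L^2}.\tag{D.2}$$

**Step 4: Few messages limit the fluctuation.** If $Z>0$ and $\mathbf EZ\le B$ with $B\ge1$, then $\mathbf P(\log Z>\log B+u)\le e^{-u}$. Hence
$$\|(\log Z)^+\|_{L^2}\le\log B+\sqrt2.\tag{D.3}$$
Since $\mathbf Ee^F\le1$, this gives $\|F^+\|_{L^2}\le\sqrt2$.

For the negative part, let $N_z$ count the occurrences in $D$ of the state–message pair $z$. Define Laplace's estimator $Q(z)=(N_z+1)/(n_0+1+d)$. Then
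$$-F=\sum_{i=1}^{\Delta}\log\frac{\sigma(W_i)}{Q(W_i)}+\log\frac{Q^{\otimes\Delta}(W)}{\mathbf P(W\mid D)}.$$
The last ratio has expectation at most one, because $Q$ is a function of $D$. Given $\sigma$, the count $N_z$ is binomial, so $\mathbf E[1/(N_z+1)\mid\sigma]\le1/[(n_0+2)\sigma(z)]$ whenever $\sigma(z)>0$. It follows that
$$\mathbf E\frac{\sigma(W_i)}{Q(W_i)}\le\frac{n_0+1+d}{n_0+2}\le1+\frac d{n_0}.$$
Applying (D.3) to each term, and adding the bound on $F^+$, gives
$$\|F\|_{L^2}\le\Delta\big(\log(1+d/n_0)+\sqrt2\big)+2\sqrt2\le\Delta\big(\log(1+d/n_0)+5\big).$$

Combine this with (D.2), $\kappa\ge\kappa_0/2$ and $n\le2n_0$. We obtain
$$\log(1+d/n_0)\ge\kappa_0r/3-5.$$
By Step 1, $1+d/n_0\le(1+1/c_0)d/n_0$. Hence $G\ge cne^{cr}$ for some $c>0$. □

## APPENDIX E. PROOFS OF THEOREM 6.3, COROLLARY 6.4 AND THEOREM 6.5

*Proof of Theorem 6.3(a).* Never buying yields zero, so an $\varepsilon$-best response has $U_t\ge-\varepsilon$. The upper bound follows from (5.1).

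For the lower bound, choose $k\ge1$ with $\sum_{t\ge k}|g(t)|<\eta/3$. Use the thresholds $n_j=j$, and let $\mathcal A=\{j<k:g(j)>0\}$. Choose $\gamma$ with $C_0(k+1)\gamma<\eta/3$. This fixes the ladder of Section 9 and its margin $\lambda$. Theorem 6.1 provides the lottery required by Lemma 9.1 for any $\xi>0$. Its finitely many messages can be posted as distinct rational prices within $\xi$ of their face values. Taking $\xi$ and $\varepsilon$ small gives profit at least $V(w)-\eta$. □

*Proof of Theorem 6.3(b).* For any price test $b$, the sequence $e_b(t)$ is bounded and tends to zero. Regularity therefore gives
$$\sum_tw^\nu(t)e_b(t)\to0.\tag{E.1}$$
Applied to the test that never buys, this and (5.1) give the upper bound.

For the lower bound, list in order the intervals in the definition of regularity. Let $\mathcal A$ index those on which $g^\nu\ge0$. There are finitely many possibilities for the number of intervals and for $\mathcal A$, so we may pass to a subsequence on which both are constant. Let there be $k+1$ intervals, and let $n_1,\dots,n_k$ be the left endpoints of all but the first.

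Fix $\gamma$, and with it the ladder of Section 9. Put $\xi=2^{-\nu}$, and use the lottery of Section 7 with failure probability at most $\xi/2$. If $k=0$, the message is just $s_0$. Encode $q$, the thresholds and the message as a bit string $\mathsf m$, and post the price
$$p=s_0+2^{-\nu}\,(0.1\mathsf m1)_2.$$
For large $\nu$ this is an admissible price from which $s_0$ and $\mathsf m$ can be read. The string lies between the first and last nonzero binary digits of $p-s_0$.

Let $b$ be the following price test. It reads these strings, counts the past prices to find $j(t)$, interpolates as in Section 7.2, and takes the decision $d_{j(t)}$. It rejects if any step fails. This is a single polynomial-time program, independent of $\nu$.

Under every rule in the lottery, $U_t(b,\sigma)\ge u_{j(t)}-2\xi$. So Lemma 9.1 applies to $\tau$ with $e_t=2\xi+e_b(t)$. By (E.1), the lottery earns at least
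$$V(w^\nu)-C_0(k+1)\gamma-o(1).$$
Some rule in its support earns at least as much. Since $\gamma$ was arbitrarily small, the result follows. □

*Proof of Corollary 6.4.* Average discounted profit equals profit under the profile
$$w_i(t)=N_i\sum_{s\ge0}(1-\delta)\delta^s\,\mathbf P\big(\mathrm{Bin}(s,\rho_i)=t\big)=N_i(1-\beta_i)\beta_i^t,\qquad\beta_i=\frac{\delta\rho_i}{1-\delta+\delta\rho_i}.$$
The second equality follows by comparing generating functions. The ratio $w_2(t)/w_1(t)$ is monotone, so any sequence with $\delta\to1$ is regular with $k=1$.

After $t$ is rescaled by $1-\delta$, the step densities of $w_i/N_i$ converge pointwise to $e^{-u/\rho_i}/\rho_i$. By Scheffé's lemma they converge in $L^1$. Theorem 6.3(b) now gives the formula. The integrand vanishes identically if and only if $(\rho_1/\rho_2)e^{u(1/\rho_1-1/\rho_2)}\le\Lambda$ for all $u\ge0$, which is the stated condition. □

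*Proof of Theorem 6.5.* (a) Take $\mathcal A=\{j:g(n_j)>0\}$. Choose $\gamma$, and then $\xi$ and $\varepsilon$, so that the error terms in Lemma 9.1 sum to at most $\eta$. There are finitely many sets $\mathcal A$, so one choice serves all profiles. By Theorem 6.2(a), the ladder can be $\xi$-implemented with $C'ne^{C'r}$ messages. For small $\xi$, the $\xi$-neighborhoods of $p_L$ and $p_H$ are disjoint subsets of $[0,1)$, and each contains at least $\xi G-1$ grid points. For large $C$, the messages can therefore be posted as distinct grid prices.

(b) For the first implication, take the ladder of Section 9 with $k=1$ and $\mathcal A=\{1\}$, but replace $s_1$ by $\theta$. This ladder is eliminative. Level 0 strictly prefers to buy at $p_L$ and to reject $p_H$. Level 1 also buys at $p_H$ in state $H$. The proof of Lemma 9.1 applies unchanged. Argue as in (a), using the eliminative upper bound of Theorem 6.2(b) and $V(w)=\Pi^*$.

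For the second implication, fix any lottery on the grid. If $G\le c(n+n^2/\Delta^2)$, then $G\le2cn$ or $G\le2cn^2/\Delta^2$.

In the first case, let both types apply an exact best response for $n_0$ observations to their first $n_0$ observations. By Lemma 5.3(i), even knowledge of the rule would raise expected surplus by only $O(\sqrt c)$. So this is an $\varepsilon$-best response for small $c$. By Lemma 5.1, profit is at most $\Pi_*$.

In the second case, let type 2 use an exact best response for $n_1$ observations. Let type 1 enlarge his sample by Lemma 5.3(ii) and apply the same decision rule. The joint laws of state, price and decision for the two types are then within $O(\sqrt c)$ in total variation. Type 1 is thus within $O(\sqrt c)$ of the optimal surplus with $n_1$ observations, which is at least the optimal surplus with $n_0$. So this too is an $\varepsilon$-best response for small $c$. By Lemma 5.1, profit would be at most $\Pi_*$ if both types behaved like type 2. It is therefore at most $\Pi_*+O(\sqrt c)\le\Pi_*+\eta$. □
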